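# Optimal estimation of Gaussian models with hidden variables at every treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn, in KL divergence, the law of $d$ observed variables of a Gaussian graphical model whose graph is unknown, has treewidth $k$, and may contain any number of hidden variables. We give an estimator that needs $\widetilde O((kd+d^{3/2})/\varepsilon)$ samples and whose running time is a fixed polynomial, whatever the value of $k$. It requires no faithfulness, edge-strength or incoherence assumption, depends polylogarithmically on the condition number, and satisfies an oracle inequality for arbitrary Gaussians. The term $kd$ is necessary for every estimator. Under the planted clique conjecture, the exponent $3/2$ is necessary for every efficient one. The main tool is a polylogarithmic bicriteria approximation algorithm for the balanced cut of least mutual information in a Gaussian vector. For general submodular functions, the best possible ratio is of order $\sqrt{d/\log d}$.

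## 1 Introduction

Learning an arbitrary $d$-dimensional Gaussian to KL error $\varepsilon$ takes about $d^2/\varepsilon$ samples. Graphical structure can lower this cost even when the graph is unknown. Wang, Gao, Tai, Aragam and Bhattacharyya [WGT+24] settled the first case: for fully observed Gaussian trees, the Chow–Liu algorithm [CL68] attains the optimal rate $\widetilde\Theta(d/\varepsilon)$.

Most models in use have cycles, hidden variables, or both. Examples are factor models, state space models, partially observed spatial fields and confounded causal models. For these, a spanning tree of pairwise statistics no longer suffices. The graph of the observed variables may be complete, the full graph is usually not identifiable, and its separators may be hidden or too large to enumerate. Given samples from $P=\mathcal N(0,\Sigma)$, we ask three questions:

1. (Non-realizable setting) If $P$ is arbitrary, can an efficient estimator compete with the best hidden-variable model of treewidth $k$?
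2. (Realizable setting) If $P$ comes from such a model, how many samples does an efficient estimator need?
3. (Cut setting) Can one efficiently divide the variables into two large groups that share nearly the least possible information?

We answer the third question and use the answer for the first two.

### 1.1 Our Contributions

Let $\mathcal W_k$ be the class of centered Gaussians of *width* at most $k$ (Definition 2.1). Every marginal of a Gaussian model on an undirected graph of treewidth $k$ has width $O(k)$. The same holds for DAGs whose skeleton has treewidth $k$. Below, $\widetilde O$ hides powers of the logarithms of $d$, $n$ and the condition number.

**Non-realizable Setting.** A single polynomial-time estimator $\widehat P$, given $n=\widetilde\Omega(d)$ samples from any centered Gaussian $P$, satisfies with high probability
$$D_{\rm KL}(P\|\widehat P)\le\widetilde O(1)\cdot\min_k\Big\{\inf_{Q\in\mathcal W_k}D_{\rm KL}(P\|Q)+\frac{kd+d^{3/2}}{n}\Big\}.\tag{1.1}$$

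**Realizable Setting.** For $P\in\mathcal W_k$, it follows that
$$n=\widetilde O\Big(\frac{kd+d^{3/2}}{\varepsilon}\Big)\tag{1.2}$$
samples suffice in polynomial time. The minimax rate is $\widetilde\Theta(kd/\varepsilon)$, so the estimator is minimax optimal up to logarithms whenever $k\ge\sqrt d$. For smaller $k$, the planted clique conjecture implies that the exponent $3/2$ cannot be lowered. Thus (1.2) gives the polynomial-time exponent at every treewidth.

**Minimum-Information Cuts.** Given a covariance matrix, we find a balanced cut whose mutual information is within a polylogarithmic factor of the optimum, allowing a relaxed balance and a small additive error. The algorithm tolerates the errors caused by using far fewer than $d^2$ samples.

### 1.2 Other Related Work

**Learning Graphical Models.** Near-optimal rates for discrete trees appear in [BGPV21, DP21], and [GWA25] extends the structure learning results of [WGT+24] to general polyforests. For fully observed models of treewidth $k$, [NB04, CG07] use the submodularity of mutual information and enumerate separators in time $d^{O(k)}$.

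With hidden variables, most guarantees concern structure recovery. They assume nondegenerate edges, large girth or incoherence [CTAW11, ACH+11, AV13, CPW12]. Without such assumptions, [CDDK23] learns latent-tree Ising models in total variation from $\widetilde O(d^{14}/\varepsilon^6)$ samples. For Gaussian models of general treewidth with hidden variables, we know of no earlier efficient estimator that improves on $d^2/\varepsilon$ without identifiability assumptions. Covariance estimation with a spatially defined low-rank hierarchy is studied in [ADO26].

**Balanced Cuts.** Our width is the real analogue of the rank-width of Oum and Seymour [OS06], whose algorithm uses exact ranks and takes time exponential in $k$. For symmetric submodular functions given by a value oracle, the best bicriteria ratio for balanced cut is $\Theta(\sqrt{d/\log d})$ [SF11]. Logarithmic or better ratios are known for edge and vertex cuts in graphs [LR99, ARV09, FHL08]. We use a relaxation of the type in [ARV09] and the region growing of [LR99]. The new step is a comparison between Gaussian mutual information and graph cuts (Theorem 4.4).

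**Other Tools.** Our regression step is singular value thresholding, as in [BSW11]. Our bias correction is related to the use of complex noise in [Ste89] and to higher-order bias reduction for covariance functionals [Kol22]. The hardness proof builds on reductions for sparse PCA [BR13, BB19] and borrows rejection kernels and Gaussian cloning from [MW15, BBH18].

## 2 Preliminaries and Tools

**Preliminary Notions.** The symbol $\lesssim$ hides absolute constants, and $\|\cdot\|$ is the operator norm. All Gaussians are centered and nondegenerate. For a matrix $\Gamma$, we write $\Gamma_S$ and $\Gamma_{TS}$ for submatrices, and $\Gamma_{T|S}=\Gamma_T-\Gamma_{TS}\Gamma_S^{-1}\Gamma_{ST}$. If $x_i$ are the eigenvalues of $\Omega^{-1}\Gamma$, then
$$D(\Gamma\|\Omega):=D_{\rm KL}(\mathcal N(0,\Gamma)\|\mathcal N(0,\Omega))=\tfrac12\sum_i(x_i-1-\log x_i).\tag{2.1}$$
A set $T\subseteq U$ is *$\beta$-balanced* if both $T$ and $U\setminus T$ have at least $\beta|U|$ elements. We work with real arithmetic. Matrix decompositions and projections onto explicit semidefinite feasible sets count as polynomial-time operations.

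**Graphical Definitions.**

**Definition 2.1 (Width).** $\mathcal N(0,\Sigma)$ belongs to $\mathcal W_k$ if there is a tree of maximum degree three, with leaves $1,\dots,d$, such that deleting any edge divides the leaves into sets $A,A^c$ with $\operatorname{rank}\Sigma_{AA^c}\le k$.

**Lemma 2.2.** *Let $P$ be the law of $d$ coordinates of a Gaussian vector. If the full vector is Markov to an undirected graph of treewidth $k$, then $P\in\mathcal W_{k+1}$. If it is Markov to a DAG whose skeleton has treewidth $k$, then $P\in\mathcal W_{2k+2}$.*

Neither the degrees nor the number of hidden variables is restricted. We use width only through the following property.

**Lemma 2.3.** *Let $\mathcal N(0,\Sigma)\in\mathcal W_k$, and let $U,C\subseteq[d]$ be disjoint with $|U|\ge2$. Some $\frac13$-balanced $A\subseteq U$ satisfies $\operatorname{rank}(\Sigma_{U|C})_{A,U\setminus A}\le k$.*

**Canonical Correlations.** Let $\Gamma$ be a covariance matrix indexed by $U=S\sqcup T$. Let $t_1\ge t_2\ge\cdots$ be the singular values of
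$$M_\Gamma(T)=\Gamma_{T|S}^{-1/2}\,\Gamma_{TS}\,\Gamma_S^{-1/2}.$$
In terms of the canonical correlations $\rho_i$ of the two groups, $t_i^2=\rho_i^2/(1-\rho_i^2)$. For $0<\lambda\le1$, define
$$g_{\Gamma,\lambda}(T)=\sum_i\log(1+t_i^2/\lambda),\tag{2.2}$$
with value zero at $\emptyset$ and $U$. This function is symmetric in $S$ and $T$. It is a soft count of the $t_i^2$ that exceed $\lambda$, and $g_{\Gamma,1}(T)=2I(X_T;X_S)$.

**Hierarchies.** A *hierarchy* is a binary tree of pairs $(U,C)$ with root $([d],\emptyset)$. A node with $|U|=1$ is a leaf. Every other node has a split $U=S\sqcup T$ into nonempty sets, and its children are $(S,C)$ and $(T,C\cup S)$. The node $(U,C)$ represents the conditional covariance $\Sigma_{U|C}$.

## 3 Learning Gaussians of Small Width

Assume that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a given $\kappa$. For a failure probability $\delta\in(0,1)$, set
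$$L=\lceil C_0\log(2dn\kappa/\delta)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

### 3.1 Distribution Learning Upper Bounds

The estimator builds a hierarchy and fits a reduced-rank regression across each split. At a node of size $b$, the regression error is at most about $\lambda g_{\Gamma,\lambda}(T)$, where $\lambda\approx b/n$. We therefore choose each split to make (2.2) small.

> **Algorithm 1: Hierarchical estimator**
>
> **Input:** $n$ samples, $\kappa$ and $\delta$.
>
> 1. Form $L^2+1$ batches of size $n_0=\lfloor n/(L^2+1)\rfloor$ and put $\nu=n_0-d$. Assign $L$ batches to each depth $0,\dots,L-1$.
> 2. Working from the root down, process each node $(U,C)$ with $b=|U|\ge2$.
>    - Take $\nu+|C|$ samples from the $j$th batch of its depth, and set $\Gamma^{(j)}=\nu^{-1}(\sum XX^\top)_{U|C}$.
>    - Split $U$ by Algorithm 2 with $\lambda=L^4b/\nu$ and $\zeta=\sqrt b$, using the estimates of Section 4.3.
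> 3. Let $\bar\Sigma=n_0^{-1}\sum XX^\top$ over the last batch. Compute matrices $\Omega^U$ from the leaves up.
>    - At a leaf, set $\Omega^U=\frac{n_0}{n_0-|C|}\bar\Sigma_{U|C}$.
>    - At a split $U=S\sqcup T$, let $\bar\Gamma=\bar\Sigma_{U|C}$ and $\eta_U=3\sqrt{(|U|+L)/n_0}$. Obtain $\widehat M$ from $M_{\bar\Gamma}(T)$ by setting all singular values at most $2\eta_U$ to zero. Put $\widehat B=\bar\Gamma_{T|S}^{1/2}\widehat M\bar\Gamma_S^{-1/2}$. Let $\Omega^U$ be the covariance of $(\xi_S,\widehat B\xi_S+\xi_T)$, where $\xi_S\sim\mathcal N(0,\Omega^S)$ and $\xi_T\sim\mathcal N(0,\Omega^T)$ are independent.
>
> **Output:** $\widehat P=\mathcal N(0,\Omega^{[d]})$.

Our main result makes no structural assumption on $P$.

**Theorem 3.1.** *Let $n\ge L^7d$. Algorithm 1 runs in time polynomial in $n$. With probability at least $1-\delta$, simultaneously for all $k$ and all $Q\in\mathcal W_k$,*
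$$D_{\rm KL}(P\|\widehat P)\lesssim L^6D_{\rm KL}(P\|Q)+L^{13}\,\frac{kd+d^{3/2}}{n}.$$

Taking $Q=P$ gives the realizable case.

**Corollary 3.2.** *There is an absolute constant $C_1$ such that, if $P\in\mathcal W_k$, $\varepsilon\le1$ and $n\ge C_1L^{13}(kd+d^{3/2})/\varepsilon$, then $D_{\rm KL}(P\|\widehat P)\le\varepsilon$ with probability at least $1-\delta$.*

Without a limit on computation, the second term disappears.

**Theorem 3.3.** *For $k\ge1$, $P\in\mathcal W_k$ and $\varepsilon\le1$, an exponential-time estimator has KL error at most $\varepsilon$ with probability at least $1-\delta$ whenever $n\ge C_1L^4kd/\varepsilon$.*

### 3.2 Distribution Learning Lower Bounds

Both lower bounds allow the estimator to output any centered Gaussian. The first is unconditional.

**Theorem 3.4.** *Let $d\ge100$ and $1\le k\le d/2$, and let $\varepsilon$ be below a small absolute constant. An estimator that has KL error at most $\varepsilon$ with probability $2/3$ throughout $\mathcal W_k$ needs $n\gtrsim kd/\varepsilon$. This holds even for fully observed models of treewidth $k$ with $\kappa=4$.*

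The second uses the search form of the **planted clique conjecture**. Fix $\gamma\in(0,\frac12)$, and plant a clique on a uniformly random set of $\lceil N^{1/2-\gamma}\rceil$ vertices of $G(N,\frac12)$. The conjecture states that no randomized polynomial-time algorithm finds this set with probability at least $1/2$ for all large $N$.

**Theorem 3.5.** *Assume the planted clique conjecture. Fix $\gamma\in(0,\frac12)$ and an efficiently computable $\varepsilon=\varepsilon(d)$ with $d^{-O(1)}\le\varepsilon\le1$. No polynomial-time estimator using $\lceil d^{3/2-\gamma}/\varepsilon\rceil$ samples has KL error at most $\varepsilon$ with probability $2/3$ throughout $\mathcal W_1$ for all large $d$. This holds even for marginals of forests on at most $2d$ vertices with $\kappa=5$.*

## 4 Minimum-Information Cuts

In this section, $\Gamma$ is indexed by a set $U$ of size $b\ge2$, and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. We first state the result for a known covariance matrix.

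**Theorem 4.1.** *Let $X\sim\mathcal N(0,\Gamma)$ and $\zeta\in(0,1)$. Given $\Gamma$, a deterministic algorithm running in time $\operatorname{poly}(b,\log\kappa,1/\zeta)$ finds a $\frac1{10}$-balanced set $T$ with*
$$I(X_T;X_{U\setminus T})\lesssim\log^5(2b\kappa/\zeta)\Big(\min_{A\ \frac13\text{-balanced}}I(X_A;X_{U\setminus A})+\zeta\Big).$$

Algorithm 1 needs a version for small $\lambda$ and noisy input. Fix $\lambda\in(0,1]$ and an integer $L\ge C_0\log(2b\kappa/\lambda)$, and write $g=g_{\Gamma,\lambda}$.

### 4.1 From Information to Graphs

The function $g$ is itself a mutual information, in twice the dimension. Put
$$G(\Gamma)=\begin{pmatrix}\Gamma&\sqrt{1-\lambda}\,I\\ \sqrt{1-\lambda}\,I&\Gamma^{-1}\end{pmatrix}.$$
Each $i\in U$ indexes two coordinates of this matrix. Subscripts on $G$ and $Y$ below refer to both.

**Lemma 4.2.** *The matrix $G=G(\Gamma)$ has its eigenvalues in $[e^{-L/4},e^{L/4}]$. If $Y\sim\mathcal N(0,G)$, then*
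$$g(T)=\log\det G_T-|T|\log\lambda=I(Y_T;Y_{U\setminus T}).$$

We obtain graphs from the precision matrices of noisy observations of $Y$.

**Definition 4.3 (Probe).** A probe $\theta$ consists of an ordered partition of $U$ into *windows* $U_1,U_2,\dots$ and an integer *level* $z_i\in[-L,L]$ for each $i\in U$. Let $Z$ be diagonal, with entry $e^{z_i}$ on both coordinates of $i$. Let $\Psi^\theta$ be block diagonal, with blocks
$$\big(I+Z_{U_r}^{1/2}\,G_{U_r|U_1\cup\dots\cup U_{r-1}}\,Z_{U_r}^{1/2}\big)^{-1}.$$
The weight $w^\theta_{ij}$ is the sum of the squares of the four entries of $\Psi^\theta$ indexed by $(i,j)$.

For $x\in[0,1)^U$, we define a list of probes. Identify each interval with the set of $i$ for which it contains $x_i$. Choose $h\in\{0,\dots,L-1\}$, $j\in\{2,\dots,L\}$, integers $s,t\in[-L,L]$, and one of the two types below. Put $\gamma=2^{-h-j}$. Visit the dyadic intervals $[p,q)$ of length $2^{-h}$ from left to right. Writing $m=(p+q)/2$, replace each interval by two windows:

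- *Left type:* first $[m-\gamma,m)$, then $S\cup T$, where $S=[p,m-\gamma)$ and $T=[m,q)$.
- *Right type:* first $S\cup T$, where $S=[p,m)$ and $T=[m+\gamma,q)$, then $[m,m+\gamma)$.

Omit empty windows. Assign level $s$ to all the sets $S$, level $t$ to all the sets $T$, and level $0$ elsewhere. This gives at most $18L^4$ probes. Let $W^x$ be the sum of their weight matrices, and let $T_u=\{i:x_i<u\}$.

**Theorem 4.4.** *For every $x\in[0,1)^U$ and every $A\subseteq U$,*
$$\sum_{i\in A,\,j\notin A}W^x_{ij}\le36L^4g(A),\tag{4.1}$$
$$\int_0^1g(T_u)\,du\le2\sum_{i<j}W^x_{ij}|x_i-x_j|+e^{-L/2}.\tag{4.2}$$

By (4.1), a cut of small information is sparse in every graph $W^x$. By (4.2), the graph $W^x$ detects the information crossing the threshold cuts of $x$.

### 4.2 Balanced Cut Upper Bounds

Let $\mathcal K$ be the convex set of pseudometrics $\ell$ on $U$ satisfying
$$(1-2\ell_{ij})_{i,j}\succeq0,\qquad\sum_j\ell_{ij}\ge b/3\quad\text{for all }i.$$
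Its members take values in $[0,1]$. It contains the cut metric $\ell^A$ of every $\frac13$-balanced set $A$. Write $\langle w,\ell\rangle=\sum_{i<j}w_{ij}\ell_{ij}$.

Call estimates $\widehat g$ and $\widehat w^\theta$ *$\zeta$-accurate* if, for all $T$, $\theta$ and $\ell\in\mathcal K$,
$$|\widehat g(T)-g(T)|\le\zeta,\qquad|\langle\widehat w^\theta-w^\theta,\ell\rangle|\le\zeta,\qquad\sum_{i,j}|\widehat w^\theta_{ij}|\le8b.$$
Estimated weights may be negative. Let $\widehat W^x$ be the estimate of $W^x$ obtained by summing them.

> **Algorithm 2: Information cut**
>
> 1. Put $H=144L^4b$ and choose any $\ell\in\mathcal K$.
> 2. Repeat $\lceil(bH/\zeta)^2\rceil$ times:
>    - Compute $x$ from $\ell$ by region growing (Lemma C.3).
>    - Record the sets $T_u$ for $0<u\le\frac12$.
>    - Replace $\ell$ by the Euclidean projection of $\ell-(\zeta/H^2)\widehat W^x$ onto $\mathcal K$.
>
> **Output:** A recorded set minimizing $\widehat g$.

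**Theorem 4.5.** *The output $T$ of Algorithm 2 is $\frac1{10}$-balanced. If $\zeta\ge e^{-L/2}$ and the estimates are $\zeta$-accurate, then $g(T)\lesssim L^5(g(A)+\zeta)$ for every $\frac13$-balanced $A$.*

Theorem 4.1 follows by taking $\lambda=1$, $L=\lceil C_0\log(2b\kappa/\zeta)\rceil$ and exact values.

### 4.3 Estimating the Graphs

At our choice of $\lambda$, substituting a sample covariance into $g$ creates a bias that is nearly linear in $b$. We can afford only $\sqrt b$. To remove the bias, define complex numbers $a_1,\dots,a_L$ by
$$\prod_{j=1}^L(1+a_jz)=\sum_{p=0}^L\frac{z^p}{p!}.\tag{4.3}$$
Let $\nu\Gamma^{(1)},\dots,\nu\Gamma^{(L)}$ be independent Wishart matrices with scale $\Gamma$ and $\nu$ degrees of freedom. Put
$$\widetilde\Gamma=\sum_ja_j\Gamma^{(j)},\qquad\widetilde G=G(\widetilde\Gamma),\qquad\widehat g(T)=\log|\det\widetilde G_T|-|T|\log\lambda.$$
Define $\widehat w^\theta$ by using $\widetilde G$ in Definition 4.3 and taking the real parts of the resulting weights. Squares and transposes are taken without complex conjugation.

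**Theorem 4.6.** *If $\lambda=L^4b/\nu\le1$, these estimates are $\sqrt b$-accurate with probability at least $1-e^{-L}$.*

## 5 Comparison and Discussion

The results show a transition at $k\approx\sqrt d$. Above it, polynomial time attains the minimax rate up to logarithms. Below it, the minimax rate keeps improving as $k$ decreases, while the polynomial-time exponent stays at $3/2$, assuming the planted clique conjecture.

For example, graphs on $O(d)$ vertices that exclude a fixed minor have treewidth $O(\sqrt d)$ [AST90]. A partially observed planar model of this size can therefore be learned from $\widetilde O(d^{3/2}/\varepsilon)$ samples. By Theorem 3.5, efficient estimators need essentially as many already for partially observed forests.

For fully observed trees, the rate $\widetilde O(d/\varepsilon)$ of [WGT+24] is better than (1.2). Their non-realizable guarantee is also of a different kind. It returns a tree, with factor one on the approximation error, from $\widetilde O(d^2/\varepsilon^2)$ samples. Our guarantee covers a much larger class but loses a polylogarithmic factor, and $\widehat P$ need not belong to $\mathcal W_k$.

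We have not optimized the logarithmic factors or the running time. It remains open whether the dependence on $\kappa$ can be removed for general $k$, and whether an efficient estimator with output in $\mathcal W_k$ can attain (1.2) for every fixed $k$.

## References

- [ACH+11] A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song, T. Zhang. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.
- [ADO26] R. Armstrong, A. Damle, S. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.
- [AN06] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- [ARV09] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *JACM*, 2009.
- [AST90] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *JAMS*, 1990.
- [AV13] A. Anandkumar, R. Valluvan. Learning loopy graphical models with latent variables. *Ann. Statist.*, 2013.
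- [BB19] M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA. *COLT*, 2019.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- [BGPV21] A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
- [Bir06] L. Birgé. Model selection via testing. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- [BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- [BSW11] F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.
- [CDDK23] D. Choo, Y. Dagan, C. Daskalakis, A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
- [CG07] A. Chechetka, C. Guestrin. Efficient principled learning of thin junction trees. *NeurIPS*, 2007.
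- [CL68] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.
- [CPW12] V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
- [CTAW11] M. Choi, V. Tan, A. Anandkumar, A. Willsky. Learning latent tree graphical models. *JMLR*, 2011.
- [DP21] C. Daskalakis, Q. Pan. Sample-optimal and efficient learning of tree Ising models. *STOC*, 2021.
- [FHL08] U. Feige, M. Hajiaghayi, J. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 2008.
- [GWA25] M. Gao, Y. Wang, B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689.
- [Kol22] V. Koltchinskii. Estimation of smooth functionals of covariance operators. arXiv:2205.10280.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.
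- [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- [NB04] M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.
- [OS06] S. Oum, P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory B*, 2006.
- [SF11] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- [Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [WGT+24] Y. Wang, M. Gao, W. M. Tai, B. Aragam, A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

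## A Proofs of Section 2

We use the classical fact that inverting a symmetric matrix $M$ preserves $\operatorname{rank}M_{AA^c}$. To see this, let $\Pi$ be the coordinate projection onto $A$. Then $\Pi M-M\Pi$ has rank $2\operatorname{rank}M_{AA^c}$, and $M^{-1}\Pi-\Pi M^{-1}=M^{-1}(\Pi M-M\Pi)M^{-1}$.

*Proof of Lemma 2.2.* Take a tree decomposition with bags of size at most $k+1$. Attach each vertex $v$, as a leaf bag $\{v\}$, to a bag containing it. Duplicate bags to make all degrees at most three. Deleting a tree edge now partitions the vertices, and every graph edge crossing the partition has an endpoint in one fixed bag.

In the undirected case, the crossing block of the precision matrix therefore has rank at most $k+1$. So does the crossing block of the covariance.

In the directed case, write $X=BX+\xi$, where $\xi$ has diagonal covariance $\Delta$. The covariance of $X$ is the upper left block of the inverse of
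$$\begin{pmatrix}0&(I-B)^\top\\ I-B&-\Delta\end{pmatrix}.$$
Keep the two copies of each vertex on the same side. The crossing block of this matrix has rank at most $2k+2$, and so does that of its inverse.

In both cases, restrict the tree to the subtree spanned by the observed leaves. ∎

*Proof of Lemma 2.3.* A tree of maximum degree three has an edge with at least a third of the leaves in $U$ on each side. Take the corresponding cut. The matrix $\Sigma_{U|C}=(((\Sigma_{U\cup C})^{-1})_U)^{-1}$ is obtained by inversions and by taking principal submatrices. Neither operation increases the rank across the cut. ∎

## B Proofs of Section 3

### B.1 Preliminaries

For a $p\times q$ standard Gaussian matrix $\Xi$ and $u>0$, each of the bounds
$$\|\Xi\|\le\sqrt p+\sqrt q+\sqrt{2u},\qquad\|q^{-1}\Xi\Xi^\top-I\|\lesssim\sqrt{\frac{p+u}q}+\frac{p+u}q\tag{B.1}$$
holds with probability at least $1-2e^{-u}$ [Ver18].

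If $D(\Gamma\|\Omega)\le1$, all $x_i$ in (2.1) lie in $[e^{-3},5]$. Hence
$$\|\Omega-\Gamma\|_F^2\le\|\Gamma\|^2\sum_i(x_i^{-1}-1)^2\lesssim\|\Gamma\|^2D(\Gamma\|\Omega).\tag{B.2}$$

**Lemma B.1 (Fitting a hierarchy).** *Fix a hierarchy of depth at most $L$, and let $n_0\ge L^4d$. With probability at least $1-e^{-L/2}$, Step 3 of Algorithm 1 gives*
$$D(\Sigma\|\Omega^{[d]})\lesssim\frac{dL}{n_0}+\sum_{(U,C)}\sum_i\min\Big\{t_i^2,\frac{|U|+L}{n_0}\Big\}.$$
*The outer sum is over internal nodes, and the $t_i$ are the singular values of $M_{\Sigma_{U|C}}(T)$.*

*Proof.* At an internal node, put $\Gamma=\Sigma_{U|C}$, $B=\Gamma_{TS}\Gamma_S^{-1}$ and $\bar B=\bar\Gamma_{TS}\bar\Gamma_S^{-1}$. The matrix $n_0\bar\Gamma$ is Wishart with scale $\Gamma$. The least squares formula therefore gives
$$\bar B-B=n_0^{-1/2}\,\Gamma_{T|S}^{1/2}\,\Xi\,\bar\Gamma_S^{-1/2},$$
where $\Xi$ is standard Gaussian. By (B.1) and a union bound, the following hold together with the stated probability:

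- $\Sigma/2\preceq\bar\Sigma\preceq2\Sigma$. These inequalities pass to submatrices and Schur complements.
- $\|\Xi\|\le2\sqrt{|U|+L}$ at every internal node.
- $D(\Sigma_{U|C}\|\Omega^U)\lesssim L/n_0$ at every leaf.

*Thresholding.* Let $\bar M=M_{\bar\Gamma}(T)$ and $M'=\bar\Gamma_{T|S}^{-1/2}B\bar\Gamma_S^{1/2}$. Then $\|\bar M-M'\|\le\eta_U$, and the singular values $\sigma_i$ of $M'$ satisfy $\sigma_i\le2t_i$. Suppose that $r$ of them exceed $\eta_U$, and let $M'_r$ be the rank-$r$ truncation of $M'$. Weyl's inequality gives $\operatorname{rank}\widehat M\le r$. Thus $\widehat M-M'_r$ has rank at most $2r$ and norm at most $4\eta_U$. Consequently,
$$\|\widehat M-M'\|_F^2\le64r\eta_U^2+2\sum_{i>r}\sigma_i^2\lesssim\sum_i\min\{t_i^2,\eta_U^2\}.\tag{B.3}$$

*Stability.* Write $\bar\Gamma=RR^\top$, where $R$ is block lower triangular with diagonal blocks $\bar\Gamma_S^{1/2}$ and $\bar\Gamma_{T|S}^{1/2}$. If the children returned exactly $\bar\Gamma_S$ and $\bar\Gamma_{T|S}$, the node would return $R(I+N)(I+N)^\top R^\top$. Here the only nonzero block of $N$ is $\widehat M-\bar M$, so $\|N\|\le2\eta_U$. The returned matrix is linear and monotone in the pair $(\Omega^S,\Omega^T)$. Induction and $n_0\ge L^4d$ now give, at every node,
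$$\Omega^U\succeq(1-2\eta_{[d]})^{2L}\,\bar\Gamma\succeq\bar\Gamma/2.$$

*Summation.* The chain rule gives
$$D(\Gamma\|\Omega^U)=D(\Gamma_S\|\Omega^S)+D(\Gamma_{T|S}\|\Omega^T)+\tfrac12\big\|(\Omega^T)^{-1/2}(\widehat B-B)\Gamma_S^{1/2}\big\|_F^2.$$
Since $\Omega^T\succeq\bar\Gamma_{T|S}/2$ and $\Gamma_S\preceq2\bar\Gamma_S$, the last term is at most $2\|\widehat M-M'\|_F^2$. Apply (B.3) and sum over the hierarchy. ∎

**Lemma B.2 (Approximate low rank).** *Let $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$, and let $\Gamma^*$ be a covariance matrix with $\operatorname{rank}\Gamma^*_{AA^c}\le k$. For $0<\lambda\le1$,*
$$\lambda g_{\Gamma,\lambda}(A)\le\lambda k\log(1+\kappa^2/\lambda)+2D(\Gamma\|\Gamma^*).$$

*Proof.* The linear forms in $X_A$ that are independent of $X_{A^c}$ under $\Gamma^*$ form a subspace of codimension at most $k$. Let $X'$ be a basis of this subspace. Under $\Gamma^*$, the pair $(X',X_{A^c})$ has a product law. Data processing and the interlacing of canonical correlations give
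$$D(\Gamma\|\Gamma^*)\ge I_\Gamma(X';X_{A^c})\ge\tfrac12\sum_{i>k}\log(1+t_i^2).$$
For $i>k$, use $\lambda\log(1+t_i^2/\lambda)\le\log(1+t_i^2)$. For $i\le k$, use $1+t_i^2\le\|\Gamma_A\|\,\|\Gamma_{A|A^c}^{-1}\|\le\kappa^2$. ∎

### B.2 Distribution Learning Upper Bounds

*Proof of Theorem 3.1.* The assumption on $n$ gives $\nu\ge L^4d$ and $\nu\gtrsim n/L^2$. Hence $1/n\le\lambda\le1$ at every node. All splits are $\frac1{10}$-balanced, so the depth is at most $L$. There are $d-1$ calls to Algorithm 2, each taking time polynomial in $d$ and $L$.

Condition on the batches of earlier depths. A node $(U,C)$ is then fixed, and its matrices $\nu\Gamma^{(j)}$ are independent Wishart matrices with $\nu$ degrees of freedom and scale $\Gamma=\Sigma_{U|C}$. The eigenvalues of $\Gamma$ lie in $[\kappa^{-1},\kappa]$. Thus the conclusions of Theorem 4.6 at all nodes, and of Lemma B.1 for the last batch, hold except with probability $de^{-L}+e^{-L/2}\le\delta$.

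On this event, take any $Q=\mathcal N(0,\Sigma^*)\in\mathcal W_k$. At a node of size $b$, choose $A$ by applying Lemma 2.3 to $\Sigma^*$. Note that $(b+L)/n_0\le\lambda$ and $\min\{y,1\}\le2\log(1+y)$ for $y\ge0$. Theorem 4.5 and Lemma B.2 give
$$\sum_i\min\Big\{t_i^2,\frac{b+L}{n_0}\Big\}\le2\lambda g(T)\lesssim L^5\Big(D(\Sigma_{U|C}\|\Sigma^*_{U|C})+\lambda kL+\lambda\sqrt b\Big).\tag{B.4}$$

Order the variables as the leaves of the hierarchy. The sets $U$ at one depth are disjoint intervals, and each $C$ consists of all variables preceding its $U$. In the chain rule for KL divergence, differences of conditional means contribute nonnegative terms. Therefore, at each depth,
$$\sum_{(U,C)}D(\Sigma_{U|C}\|\Sigma^*_{U|C})\le D_{\rm KL}(P\|Q).$$
At each depth we also have $\sum b\le d$ and $\sum b^{3/2}\le d^{3/2}$. Substitute $\lambda\lesssim L^6b/n$ in (B.4), sum over at most $L$ depths, and apply Lemma B.1. ∎

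*Proof of Theorem 3.3.* There are at most $4^dd!$ hierarchies. Run Step 3 on each one of depth at most $L$, using half of the samples. By Lemma 2.3, one of them has rank at most $k$ at every split. By Lemma B.1, its KL error is $O(kdL/n)$ with probability at least $1-\delta/2$.

Let $h^2$ be the squared Hellinger distance, normalized to lie in $[0,1]$. Given candidates $Q_1,\dots,Q_J$ and $n/2$ fresh samples, selection by robust tests [Bir06] returns a candidate with
$$h^2(P,\widehat P)\lesssim\min_jh^2(P,Q_j)+\frac{\log(2J/\delta)}n$$
with probability at least $1-\delta/2$. Since $h^2\le D_{\rm KL}$, we get $h^2(P,\widehat P)\lesssim kdL/n$.

For Gaussians, $1-h^2=\prod_i(2\sqrt{x_i}/(1+x_i))^{1/2}$, with $x_i$ as in (2.1). If $h^2\le\frac12$, all $x_i$ lie in a fixed compact subset of $(0,\infty)$. Then $D_{\rm KL}\lesssim\sum_i(x_i-1)^2\lesssim h^2$, which proves the claim. ∎

### B.3 Distribution Learning Lower Bounds

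*Proof of Theorem 3.4.* Put $p=k(d-k)$ and $\beta^2=C_2\varepsilon/p$, where $C_2$ is a large constant and $C_2\varepsilon\le1$. For $V\in\{\pm1\}^{(d-k)\times k}$, let $P_V$ be the law of $(\xi,\beta V\xi+\xi')$, where $\xi$ and $\xi'$ are independent standard Gaussian vectors.

Its covariance is a diagonal matrix plus a matrix of rank $k$, so $P_V\in\mathcal W_k$. The eigenvalues lie in $[\frac14,4]$. The graph of $P_V$ is contained in a $k$-clique joined to an independent set, which has treewidth $k$.

The Gilbert–Varshamov bound gives at least $e^{p/8}$ sign matrices at pairwise Hamming distance at least $p/4$. Their covariances have squared Frobenius distance at least $2C_2\varepsilon$, and their KL divergences are at most $2C_2\varepsilon$. For large $C_2$, (B.2) shows that an estimate of KL error at most $\varepsilon$ identifies $V$. Fano's inequality then gives $2nC_2\varepsilon+\log2\ge p/12$. ∎

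*Proof of Theorem 3.5.* Suppose such an estimator exists. Take a graph on $N$ vertices with a planted clique $S$ of size $K=\lceil N^{1/2-\gamma/2}\rceil$. Set $r=\lfloor N/K\rfloor$, $d=N+rK$ and $n=\lceil d^{3/2-\gamma}/\varepsilon\rceil$. Note that $n\ge N$.

*Step 1: a Gaussian matrix.* Let $\tau=3\sqrt{\log N}$, and let $\varphi$ be the standard normal density. Let $f$ be the density of $\mathcal N(1/(2\tau),1)$ conditioned on $[-\tau,\tau]$. For large $N$, $f\le2\varphi$. Draw $y_{ij}$ from $f$ for each edge and from $2\varphi-f$ for each non-edge. Pairs not contained in the clique then have density exactly $\varphi$.

With independent standard normals $y'_{ij}$, put $(y_{ij}\pm y'_{ij})/\sqrt2$ in positions $(i,j)$ and $(j,i)$ of a matrix $Y$. Fill the diagonal with independent standard normals. Up to total variation $o(1)$,
$$Y=\mu H+Z,\qquad H=\mathbf 1_S\mathbf 1_S^\top-\operatorname{diag}(\mathbf 1_S),\qquad\mu=\frac1{2\sqrt2\,\tau},$$
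where $Z$ is standard Gaussian.

*Step 2: samples.* Draw standard Gaussian $N\times n$ matrices $\Xi$ and $Z'$, and put $c=1/(3\sqrt n)$. By (B.1), $c\|\Xi\|\le1$ with probability $1-o(1)$. On this event, form
$$X=\Xi+cY\Xi+Z'(I-c^2\Xi^\top\Xi)^{1/2}.$$
Given $\Xi$, the matrix $cZ\Xi+Z'(I-c^2\Xi^\top\Xi)^{1/2}$ is standard Gaussian. Up to total variation $o(1)$, the columns of $X$ are therefore independent Gaussians with covariance $(I+\beta H)^2+I$, where $\beta=c\mu$.

This covariance is block diagonal. It equals $2I$ outside $S$, and on $S$ it equals
$$(2-2\beta+\beta^2)I+\omega\mathbf 1\mathbf 1^\top,\qquad\omega=2\beta+\beta^2(K-2)\ge2\beta.$$
This block is the marginal of a star with a hidden center. Since $\beta K\le1$, all eigenvalues lie in $[1,5]$.

*Step 3: hiding the block.* Append $r$ independently generated blocks with this same $K\times K$ covariance. Permute the $d$ coordinates uniformly and run the estimator. The input law is a marginal of a forest on at most $2d$ vertices. It lies in $\mathcal W_1$, as one sees by attaching the leaves to a path, one block after another.

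Given the permuted covariance, the samples and the output, the block coming from $S$ is uniform among the $r+1$ blocks. By (B.2) and Markov's inequality, with probability at least $\frac23\cdot\frac9{10}-o(1)$ the rows indexed by $S$ have total squared error $O(\varepsilon K/N)$. Some row $i\in S$ then has squared error $O(\varepsilon/N)$. Thresholding this row at $\omega/2$, on the original $N$ coordinates, gives a set $S'$ with
$$|S'\triangle S|\lesssim1+\frac{\varepsilon}{N\omega^2}\lesssim N^{1/2-\gamma}\log N=o(K).$$

With probability $1-o(1)$, every vertex outside $S$ has at most $0.6K$ neighbors in $S$. The vertices with at least $0.8K$ neighbors in $S'$ are then exactly those of $S$. We try every row and output a resulting set that is a $K$-clique. With probability $1-o(1)$, $S$ is the only $K$-clique. So we find it with probability $0.6-o(1)$, contradicting the conjecture. ∎

## C Proofs of Section 4

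### C.1 Proof of Lemma 4.2

Write $G=JG_0J$, where $J=\operatorname{diag}(\Gamma^{1/2},\Gamma^{-1/2})$ and $G_0=G(I)$. The eigenvalues of $G_0$ are $1\pm\sqrt{1-\lambda}\in[\lambda/2,2]$. Those of $G$ therefore lie in $[\lambda/(2\kappa),2\kappa]\subseteq[e^{-L/4},e^{L/4}]$.

Let $S=U\setminus T$ and $M=M_\Gamma(T)$. Since $(\Gamma^{-1})_T=\Gamma_{T|S}^{-1}$,
$$\det G_T=\det\big(\Gamma_T\Gamma_{T|S}^{-1}-(1-\lambda)I\big)=\det(\lambda I+MM^\top)=\lambda^{|T|}e^{g(T)}.$$
Finally,
$$I(Y_T;Y_S)=\tfrac12\log\frac{\det G_T\det G_S}{\det G}=\tfrac12\big(g(T)+g(S)\big)=g(T).\qquad∎$$

### C.2 Proof of Theorem 4.4

**Lemma C.1.** *Every probe $\theta$ and every $A\subseteq U$ satisfy $\sum_{i\in A,j\notin A}w^\theta_{ij}\le2g(A)$.*

*Proof.* Put $A_r=A\cap U_r$, $B_r=U_r\setminus A$ and $C_r=U_1\cup\dots\cup U_{r-1}$. Let $O=Z^{1/2}Y+\xi$, where $\xi$ is independent standard Gaussian noise. The $r$th block $\Psi$ of $\Psi^\theta$ is the precision matrix of $O_{U_r}$ given $Y_{C_r}$, and $\Psi\preceq I$. With $K=\Psi_{A_r}^{-1/2}\Psi_{A_rB_r}\Psi_{B_r}^{-1/2}$, we have
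$$\|\Psi_{A_rB_r}\|_F^2\le\|K\|_F^2\le-\log\det(I-KK^\top)=2I(O_{A_r};O_{B_r}\mid Y_{C_r}).$$
By data processing, this is at most $2I(Y_{A_r};Y_{B_r}\mid Y_{C_r})$.

Let $\mathsf H$ denote differential entropy. Conditioning reduces entropy, so $\sum_r\mathsf H(Y_{A_r}\mid Y_{C_r})\le\mathsf H(Y_A)$. The same holds for $U\setminus A$. Also, $\sum_r\mathsf H(Y_{U_r}\mid Y_{C_r})=\mathsf H(Y)$. Hence
$$\sum_rI(Y_{A_r};Y_{B_r}\mid Y_{C_r})\le I(Y_A;Y_{U\setminus A})=g(A).\qquad∎$$

**Lemma C.2.** *Let $S,T,C\subseteq U$ be disjoint, and put $G'=G_{S\cup T|C}$. Let $Z$ be diagonal with entries $e^s$ on $S$ and $e^t$ on $T$, and let $\Psi(s,t)=(I+Z^{1/2}G'Z^{1/2})^{-1}$. Then*
$$I(Y_S;Y_T\mid Y_C)\le2\sum_{s,t=-L}^{L}\|\Psi(s,t)_{ST}\|_F^2+2be^{-3L/4}.$$

*Proof.* Let $F(s,t)=-\log\det\Psi(s,t)$. If $\Pi$ is the coordinate projection onto $T$, differentiation gives $\partial_t\Psi=\Psi\Pi\Psi-\frac12(\Pi\Psi+\Psi\Pi)$. Also, $\partial_sF=2|S|-\operatorname{tr}\Psi_S$. Therefore
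$$\partial_s\partial_tF=-\|\Psi_{ST}\|_F^2,\qquad\partial_t\Psi_{ST}=\Psi_{ST}(\Psi_T-\tfrac12I).$$
Since $0\preceq\Psi_T\preceq I$, the second identity and its analogue in $s$ show that rounding $(s,t)$ to a nearest integer point changes $\|\Psi_{ST}\|_F^2$ by a factor of at most $e$. Integrating the first identity over $[-L,L]^2$ gives
$$e\sum_{s,t=-L}^L\|\Psi(s,t)_{ST}\|_F^2\ge F(L,-L)+F(-L,L)-F(L,L)-F(-L,-L).$$

The eigenvalues of $G'$ lie in $[e^{-L/4},e^{L/4}]$. Hence
$$\begin{aligned}F(L,-L)&\ge2|S|L+\log\det G'_S,\\ F(-L,L)&\ge2|T|L+\log\det G'_T,\\ F(L,L)&\le2(|S|+|T|)L+\log\det G'+2be^{-3L/4},\\ F(-L,-L)&\le2be^{-3L/4}.\end{aligned}$$
The first two bounds use that Schur complements of $\Psi^{-1}$ dominate $I$. The combination of the four terms is thus at least $2I(Y_S;Y_T\mid Y_C)-4be^{-3L/4}$. ∎

*Proof of Theorem 4.4.* Summing Lemma C.1 over the probes proves (4.1).

For (4.2), take a dyadic interval $[p,q)$ containing $u$, and define
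$$\phi_{[p,q)}(u)=I(Y_{[p,u)};Y_{[u,q)}\mid Y_{[0,p)}).$$
Then $\phi_{[0,1)}(u)=g(T_u)$. Let $m=(p+q)/2$. By the chain rule, passing to the half that contains $u$ decreases $\phi$ by
$$\psi_{[p,q)}(u)=\begin{cases}I(Y_{[p,u)};Y_{[m,q)}\mid Y_{[0,p)},Y_{[u,m)}),&u<m,\\ I(Y_{[p,m)};Y_{[u,q)}\mid Y_{[0,p)}),&u\ge m.\end{cases}$$
The chain rule also shows that $\psi$ is nonincreasing as $u$ moves away from $m$, on either side. All these informations are at most $bL$, by the eigenvalue bounds on $G$.

Apply this decomposition for $h=0,\dots,L-1$. The remaining $\phi$ vanishes unless its interval, of length $2^{-L}$, contains some $x_i$. Its integral is therefore at most $b^2L2^{-L}$. At depth $h$, the points within $2^{-h-L}$ of a midpoint have total measure $2^{1-L}$. Over all depths, these points contribute at most $2bL^22^{-L}$ to the integrals of $\psi$.

Every other point satisfies $\gamma\le|u-m|\le2\gamma$ for some $\gamma=2^{-h-j}$ with $2\le j\le L$. Fix $h$, $j$ and a side of the midpoint. By monotonicity, the corresponding integral is at most
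$$\gamma\sum_{[p,q)}\psi_{[p,q)}(m\pm\gamma).$$
Each summand equals $I(Y_S;Y_T\mid Y_C)$, where $S\cup T$ is a window of the probes of the corresponding type and $C$ is the union of the preceding windows. At most $b$ summands are nonzero. Moreover, $|x_i-x_{i'}|\ge\gamma$ for $i\in S$ and $i'\in T$. Lemma C.2 thus bounds the last display by
$$2\sum_{s,t}\sum_{i<i'}w^{\theta(s,t)}_{ii'}|x_i-x_{i'}|+2b^2e^{-3L/4},$$
where $\theta(s,t)$ is the probe with these parameters.

Sum over $h$, $j$ and the two sides. The additive errors total at most $e^{-L/2}$, because $L\ge C_0\log(2b)$. This proves (4.2). ∎

### C.3 Proof of Theorem 4.5

The rounding is the region growing argument of [LR99].

**Lemma C.3.** *Given $\ell\in\mathcal K$, one can compute in polynomial time a vector $x\in[0,\frac12]^U$ with $|x_i-x_j|\le100(\log b)\,\ell_{ij}$, such that $T_u$ is $\frac1{10}$-balanced for all $0<u\le\frac12$.*

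*Proof.* Since $\ell\le1$ and $\sum_j\ell_{ij}\ge b/3$, every ball of radius $1/9$ has at most $3b/4$ points. Put $\Delta=1/(100\log b)$.

Among the remaining points, choose a center and let $B(r)$ be the closed ball of radius $r$ around it. Take the least integer $j\ge0$ with $|B((j+1)\Delta)|\le1.1\,|B(j\Delta)|$. Then $1.1^j\le b$, so $j\Delta\le1/9$. Make $B(j\Delta)$ a cluster, delete $B((j+1)\Delta)$, and repeat.

The clusters are more than $\Delta$ apart. Each has at most $3b/4$ points, and together they have at least $10b/11$. Add clusters to a set $S_0$ in decreasing order of size until $|S_0|\ge b/10$. Then $|S_0|\le3b/4$, so the other clusters contain at least $b/10$ points. Take $x_i=\min\{\frac12,\ell(i,S_0)/\Delta\}$. This equals $0$ on $S_0$ and $\frac12$ on the other clusters. ∎

*Proof of Theorem 4.5.* Balance follows from Lemma C.3. For the value, we use the standard analysis of online gradient descent [Zin03]. The Euclidean norm of $\widehat W^x$ is at most $H$, and projection does not increase the distance to $\ell^A\in\mathcal K$. One update $\ell\mapsto\ell'$ therefore satisfies
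$$\|\ell'-\ell^A\|_2^2\le\|\ell-\ell^A\|_2^2-\frac{2\zeta}{H^2}\langle\widehat W^x,\ell-\ell^A\rangle+\frac{\zeta^2}{H^2}.$$
The initial squared distance is less than $b^2$. So in some round $\langle\widehat W^x,\ell-\ell^A\rangle\le\zeta$. In that round, accuracy and (4.1) give
$$\langle W^x,\ell\rangle\le\langle W^x,\ell^A\rangle+(36L^4+1)\zeta\lesssim L^4(g(A)+\zeta).$$
The true weights are nonnegative. Hence (4.2) and Lemma C.3 give $\int_0^1g(T_u)\,du\lesssim L^5(g(A)+\zeta)$. Some $u\in(0,\frac12]$ has $g(T_u)$ at most twice this integral. Selecting by $\widehat g$ loses at most a further $2\zeta$. ∎

### C.4 Proof of Theorem 4.6

Write $\Gamma^{(j)}=\Gamma^{1/2}(I+E_j)\Gamma^{1/2}$. Then $E_j=\nu^{-1}\Xi_j\Xi_j^\top-I$ for independent standard Gaussian $b\times\nu$ matrices $\Xi_j$. Put
$$\bar E=\sum_ja_jE_j,\qquad r=\frac{\sqrt\lambda}{8L}=\frac L8\sqrt{\frac b\nu}.$$
Let $\mathcal B$ be the set of complex symmetric $b\times b$ matrices of operator norm at most $r$.

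**Lemma C.4.** *We have $\sum_ja_j=1$ and $|a_j|\le6/L$. Every homogeneous polynomial $f$ of degree between $1$ and $L$ satisfies $\mathbb Ef(\bar E)=0$.*

*Proof.* The right side of (4.3) is $e^z+O(z^{L+1})$. Taking logarithms gives the classical identities $\sum_ja_j=1$ and $\sum_ja_j^p=0$ for $2\le p\le L$. For $|z|\le L/6$, the omitted tail of the exponential is at most $2(e/6)^{L+1}<e^{-L/6}\le|e^z|$. The polynomial thus has no zero in this disk, so $|a_j|\le6/L$.

For a complex linear form $\alpha$, the $p$th formal cumulant of $\alpha(\bar E)$ is $\sum_ja_j^p$ times that of $\alpha(E_1)$. It vanishes for $2\le p\le L$. It also vanishes for $p=1$, since $\mathbb EE_1=0$. Hence $\mathbb E\alpha(\bar E)^p=0$ for $1\le p\le L$. Powers of linear forms span the homogeneous polynomials. ∎

**Lemma C.5.** *Let $F$ be holomorphic near $\mathcal B$. Suppose that, on $\mathcal B$, it is bounded by $M$ and is $\Lambda$-Lipschitz in Frobenius norm. With probability at least $1-e^{-2bL}$, we have $\bar E\in\mathcal B$ and*
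$$|\operatorname{Re}F(\bar E)-\operatorname{Re}F(0)|\lesssim\Lambda\sqrt{bL/\nu}+M2^{-L}.$$

*Proof.* After doubling $M$, we may assume $F(0)=0$. Let $\mathcal E$ be the event that $\|E_j\|\le r/12$ for all $j$. By (B.1) and $\nu\ge L^4b$, we have $\Pr(\mathcal E^c)\le2Le^{-cbL^2}$ for an absolute $c>0$. On $\mathcal E$, Lemma C.4 gives $\|\bar E\|\le r/2$. Integrating (B.1) gives $(\mathbb E\|\bar E\|^{2L})^{1/(2L)}\lesssim\sqrt{bL/\nu}$, so this quantity is at most $r$.

Expand $F=\sum_{p\ge1}F_p$ into homogeneous polynomials. Cauchy's estimate gives $|F_p(E)|\le M(\|E\|/r)^p$ for every complex symmetric $E$. On $\mathcal E$, the terms with $p>L$ sum to at most $M2^{-L}$ in absolute value. For $p\le L$, Lemma C.4 and Cauchy–Schwarz give
$$\big|\mathbb E[F_p(\bar E)\mathbf 1_{\mathcal E}]\big|=\big|\mathbb E[F_p(\bar E)\mathbf 1_{\mathcal E^c}]\big|\le M\sqrt{\Pr(\mathcal E^c)}.$$
Therefore $|\mathbb E[F(\bar E)\mathbf 1_{\mathcal E}]|\lesssim M2^{-L}$.

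On $\mathcal E$, we have $\|\Xi_j\|\le\sqrt{2\nu}$. In general,
$$\|\Xi\Xi^\top-\Xi'\Xi'^\top\|_F\le(\|\Xi\|+\|\Xi'\|)\,\|\Xi-\Xi'\|_F.$$
So $\operatorname{Re}F(\bar E)$, restricted to $\mathcal E$, is an $O(\Lambda/\sqrt\nu)$-Lipschitz function of $(\Xi_1,\dots,\Xi_L)$. Extend it to the whole space with the same Lipschitz constant, and truncate the extension to $[-M,M]$. Its mean is $O(M2^{-L})$. Gaussian concentration bounds its deviation from the mean by $O(\Lambda\sqrt{bL/\nu})$, except with probability $e^{-3bL}$. Adding $\Pr(\mathcal E^c)$ completes the proof. ∎

*Proof of Theorem 4.6.* For $E\in\mathcal B$, let $G^E=G(\Gamma^{1/2}(I+E)\Gamma^{1/2})$. Thus $\widetilde G=G^{\bar E}$. We check the hypotheses of Lemma C.5 for each estimated quantity. The symbol $\mathrm d$ denotes a differential.

*Step 1: the doubled matrix.* With $J$ and $G_0$ as in Section C.1, write $G^E=JG_0^{1/2}(I+N)G_0^{1/2}J$. Use $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$. A $2\times2$ block computation gives
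$$N=\lambda^{-1/2}\begin{pmatrix}E&0\\0&-E\end{pmatrix}+G_0^{-1/2}\begin{pmatrix}0&0\\0&E^2(I+E)^{-1}\end{pmatrix}G_0^{-1/2}.$$
Since $\|G_0^{-1}\|\le2/\lambda$, on $\mathcal B$ we have
$$\|N\|\le\frac r{\sqrt\lambda}+\frac{4r^2}\lambda\le\frac1{4L},\qquad\|\mathrm dN\|_F\lesssim\lambda^{-1/2}\|\mathrm dE\|_F.\tag{C.1}$$
For any ordering of the coordinates, let $G=RR^\top$ be the Cholesky factorization. After conjugating $N$ by a fixed real orthogonal matrix, we may write $G^E=R(I+N)R^\top$. The bounds (C.1) still hold.

*Step 2: the cut function.* Order the coordinates of $T$ first. Then
$$\log|\det G^E_T|-\log\det G_T=\operatorname{Re}\operatorname{tr}\log(I+N_T).$$
By (C.1), the function $\operatorname{tr}\log(I+N_T)$ is holomorphic in $E$, bounded by $O(b)$, and $O(\sqrt{b/\lambda})$-Lipschitz.

*Step 3: the weights.* Fix a probe and order the coordinates by its windows. Block Gaussian elimination gives $V^\top(I+N)V=\Delta$. Here $V-I$ is strictly block upper triangular, and $\Delta$ is the block diagonal matrix of successive Schur complements of $I+N$. In particular, $\|\Delta-I\|\le\|N\|/(1-\|N\|)\le\frac12$.

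Let $\mathcal T$ be the map that keeps the strictly block upper triangular part of a matrix. Halving the list of windows recursively writes $\mathcal T$ as a sum of at most $\lceil\log_2b\rceil\le L$ maps, each a contraction in operator norm. Since $(I+N)V$ is block lower triangular, $V-I=-\mathcal T(NV)$. Hence $\|V\|\le1+\|V\|/4$, so $\|V\|\le4/3$.

The matrix $V^\top(I+N)\,\mathrm dV=\Delta V^{-1}\,\mathrm dV$ is strictly block upper triangular. So $\mathrm d\Delta$ is the block diagonal part of $V^\top(\mathrm dN)V$, and $\|\mathrm d\Delta\|_F\le2\|\mathrm dN\|_F$.

Let $R_0$ be the block diagonal part of $R$. The successive Schur complements of $G^E$ are the blocks of $R_0\Delta R_0^\top$. Put $\Psi=\Psi^\theta=(I+Z^{1/2}R_0R_0^\top Z^{1/2})^{-1}$ and $K=\Psi^{1/2}Z^{1/2}R_0$. Both have norm at most one. The matrix of the probe computed from $G^E$ is
$$\Psi^E=\Psi^{1/2}\big(I+K(\Delta-I)K^\top\big)^{-1}\Psi^{1/2}.$$
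It follows that
$$\|\Psi^E\|\le2,\qquad\|\Psi^E\|_F^2\le8b,\qquad\|\mathrm d\Psi^E\|_F\le8\|\mathrm dN\|_F.$$

Let $w^E_{ij}$ be the corresponding complex weights. Then $\sum_{i,j}|w^E_{ij}|\le8b$, which gives the third accuracy condition. For $u,v\in\{\pm1\}^U$, the function $\sum_{i,j}u_iv_jw^E_{ij}$ is holomorphic and bounded by $8b$. Its differential is at most $2\|\Psi^E\|_F\|\mathrm d\Psi^E\|_F$ in absolute value. By (C.1), it is $O(\sqrt{b/\lambda})$-Lipschitz.

*Step 4: uniformity.* For each function in Steps 2 and 3, Lemma C.5 gives an error of
$$O\big(b\sqrt{L/(\lambda\nu)}+b2^{-L}\big),$$
which is at most $\sqrt b$ because $\lambda\nu=L^4b$. There are at most $2^b+4^bb^b(2L+1)^b\le e^{bL}$ such functions. All the bounds therefore hold together with probability at least $1-e^{-L}$. This gives the first accuracy condition.

For the second, let $M=\widehat w^\theta-w^\theta$ and $\ell\in\mathcal K$. The matrix $X=(1-2\ell_{ij})$ is a Gram matrix of unit vectors. Grothendieck's inequality (see [AN06]) gives
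$$\Big|\sum_{i,j}M_{ij}X_{ij}\Big|\le2\max_{u,v\in\{\pm1\}^U}u^\top Mv\le2\sqrt b.$$
Consequently, $|\langle M,\ell\rangle|=\frac14\big|\sum_{i,j}M_{ij}(1-X_{ij})\big|\le\sqrt b$. ∎
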